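# Sharp Time-Step Restrictions in the Finite Element Approximation of 2D Parabolic Optimal Design Problems

Claude

*Autonomous unpublished manuscript*

**Summary.** Cea and Zuazua approximated optimal shapes for the 2D Dirichlet heat equation by P1 elements and implicit Euler steps, with no relation between $h$ and $\Delta t$. We determine how far this freedom extends, for quasi-uniform meshes of a rectangle, A-stable one-step methods with constant step, and time quadratures with positive weights. For quadratic gradient costs, Lipschitz initial data and stationary sources, a scheme converges for all data either unconditionally, or exactly when $\Delta t=o(h)$, or exactly when $\Delta t=o(h^{3/2})$. Crank–Nicolson, with the cost evaluated at the time levels, is of the third kind. At its threshold a spurious perimeter term appears, which we compute exactly for the five-point scheme. Under an area constraint no scheme converges unconditionally. For a model problem solved by a disc, convergence for all areas and time horizons requires $\Delta t=o(h)$, whatever the scheme. With a suitable discrete area, the midpoint rule attains this barrier, while implicit Euler needs exactly $\Delta t=o(h^2)$.

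## 1 Introduction

When the domain of a heat equation is optimized on a fixed mesh, the competitors may have details as fine as the mesh itself. Cea and Zuazua [6], following the elliptic analysis of Chenais and Zuazua [8], studied the convergence of the resulting optimal shapes in the class of Šverák [13]. They use the implicit Euler method, impose no relation between the two discretization parameters, and indicate that other time discretizations and more general problems can be treated similarly. We show that such extensions can require restrictions on the time step even for unconditionally stable methods, and we find these restrictions.

The setting is the following.

- $\mathcal C$ is an open rectangle with sides parallel to the axes, and $N\ge1$. The class $\mathcal O^N$ consists of the open sets $\Omega\subset\mathcal C$ such that $\overline{\mathcal C}\setminus\Omega$ has at most $N$ components.
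- The source $f\in L^2(\mathcal C)$ does not depend on time, and $\psi$ is Lipschitz on $\mathbf R^2$. We write $u_\Omega$ for the solution, extended by zero, of
$$u_t-\Delta u=f\ \text{ in }\Omega\times(0,T),\qquad u=0\ \text{ on }\partial\Omega\times(0,T),\qquad u(0)=\psi\ \text{ in }\Omega .$$
- Given $\xi\in L^2((0,T)\times\mathcal C)^2$, the cost is
$$J(\Omega)=\int_0^T\!\!\int_{\mathcal C}|\nabla u_\Omega-\xi|^2\,dx\,dt.\tag{1}$$
The choice $\xi=\nabla u_E$ gives the problem of identifying a set $E$, considered in [6]. We integrate over $\mathcal C$ because integration over $\Omega$ would make the empty set optimal.

We discretize it as follows.

- $\mathcal T_h$ is a conforming triangulation of $\mathcal C$. Each triangle has diameter at most $2h$ and contains a disc of radius $h/\sigma$. The class $\mathcal O_h^N$ consists of the members of $\mathcal O^N$ that are interiors of unions of closed triangles. The nodes lying in $\Omega_h\in\mathcal O^N_h$ are called *free*. Their hat functions $\varphi_p$ span $X_h$. We denote by $P_h$ the $L^2$ projection onto $X_h$ and by $A_h$ the discrete version of $-\Delta$.
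- We also allow the *five-point scheme*, in which the mesh consists of squares of side $h$ cut by parallel diagonals and the mass matrix is lumped (see Section 3.2).
- A *time scheme* consists of real rational functions $r,r_1,\dots,r_I$ and weights $b_i>0$ with sum $1$. We assume that
$$r(z)=1-z+O(z^2),\qquad |r(z)|\le1\ \text{ for }\operatorname{Re}z\ge0,$$
and that each $r_i$ is bounded on $[0,\infty)$, with $r_i(0)=1$. With $\Delta t=T/M$, $w_h=A_h^{-1}P_hf$ and $u^0=P_h\psi$, we set
$$u^k-w_h=r(\Delta tA_h)(u^{k-1}-w_h),\qquad u^{k,i}-w_h=r_i(\Delta tA_h)(u^{k-1}-w_h).$$
The $u^{k,i}$ are the values used in the cost, for instance time levels or Runge–Kutta stages.
- We divide the $k$-th time step into intervals of lengths $b_i\Delta t$ and put $U=u^{k,i}$ on the $i$-th one. The discrete cost $J_h^{\Delta t}(\Omega_h)$ is (1) with $U$ in place of $u_\Omega$.

Limits are taken along a sequence $(h,\Delta t)\to0$, whose terms we index by $h$. We say that the discrete problems *converge* if their minima tend to the continuous minimum and every accumulation point of discrete minimizers, in the complementary Hausdorff topology, is a continuous minimizer.

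Put $q=\sum_ib_ir_i^2$. We call the scheme *filtering* if $q(\infty)=0$. Let $d=1$ if $|r(\infty)|<1$, and $d=2$ otherwise. We shall see that a non-filtering scheme satisfies
$$\frac{z\,q(z)}{1-r(z)^2}\sim\gamma z^d\quad\text{as }z\to+\infty,\qquad\gamma>0.\tag{2}$$
Here are four examples with $I=1$.

| Scheme | $r(z)$ | $r_1$ | Type |
|---|---|---|---|
| Implicit Euler, as in [6] | $1/(1+z)$ | $r$ | filtering |
| Midpoint rule | $(2-z)/(2+z)$ | $(1+r)/2$ | filtering |
| $\theta$-method, $\frac12<\theta<1$ | $(1-(1-\theta)z)/(1+\theta z)$ | $r$ | non-filtering, $d=1$ |
| Crank–Nicolson | $(2-z)/(2+z)$ | $r$ | non-filtering, $d=2$, $\gamma=\frac18$ |

Our first result concerns the minimization of (1) over $\mathcal O^N$. Filtering schemes converge unconditionally. The others converge for all data if and only if $\Delta t^d/h^{2d-1}\to0$. At the threshold they add to $J$ a term comparable to a weighted perimeter. For Crank–Nicolson and the five-point scheme, the $\Gamma$-limit at a Lipschitz domain with normal $\mathbf n$ is
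$$J(\Omega)+\Big(\lim\frac{\Delta t^2}{8h^3}\Big)\int_{\partial\Omega}\psi^2\,(|\mathbf n_1|+|\mathbf n_2|)\,ds .$$
Beyond the threshold, for the source and initial datum used in [6] and exact observations, the identified shapes tend to the empty set whatever $E$ is. This includes Crank–Nicolson with $\Delta t$ proportional to $h$.

Our second result is a barrier for all time schemes. We minimize the dissipated energy under a lower bound on the area, a problem solved by a disc. If $\Delta t/h\to\infty$, the discrete minima tend to $0$ or to $\infty$. Convergence for all areas and horizons requires $\Delta t=o(h)$. With the discrete area defined in Section 5, this condition is sufficient for the midpoint rule, whereas the exact condition for implicit Euler is $\Delta t=o(h^2)$.

The work [6] has been continued for the wave equation in [5] and for long time horizons in [14]. On a fixed domain, the poor behaviour of Crank–Nicolson for rough data is classical [12]. The closest result that we know is due to Andreev and Schweitzer [2], who bound the space-time stability constants of collocation methods in terms of the parabolic CFL number. These two works do not address optimal design, where a lower bound has to hold on every competing domain, and where the optimizer can select domains on which the scheme underestimates the cost. We know of no earlier version of the thresholds, the perimeter term or the barrier obtained here.

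Section 2 contains the geometric tools and Section 3 the analysis of the schemes. The first result is proved in Section 4 and the second in Section 5. Section 6 gives our conclusions.

## 2 Preliminaries

Unless otherwise stated, the positive constants $c,C,c_0,C_0,c_1$ depend only on $\sigma$. The constants $C_*$ may also depend on $\psi$ and $\mathcal C$, and $c_r,C_r$ may also depend on the time scheme. Unmarked norms and scalar products are those of $L^2$.

### 2.1 Hausdorff convergence and the Dirichlet problem

The distance $d_{H^c}(\Omega,\Omega')$ is the Hausdorff distance between $\overline{\mathcal C}\setminus\Omega$ and $\overline{\mathcal C}\setminus\Omega'$. Convergence of domains refers to this distance.

**Lemma 1.** ([13], [11]) *The class $\mathcal O^N$ is compact. Let $\Omega_n\to\Omega$ in $\mathcal O^N$. Then each compact subset of $\Omega$ lies in $\Omega_n$ for large $n$. Moreover, if $v_n\in H_0^1(\Omega_n)$, every weak accumulation point of $(v_n)$ in $H_0^1(\mathcal C)$ belongs to $H_0^1(\Omega)$.*

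For $D\in\mathcal O^N$, let $[D]_h$ be obtained by removing from $\mathcal C$ all closed triangles that meet $\overline{\mathcal C}\setminus D$. Then $[D]_h\in\mathcal O_h^N$ and $[D]_h\subset D$. It contains every point at distance greater than $2h$ from $\mathbf R^2\setminus D$, so that $d_{H^c}([D]_h,D)\le2h$.

### 2.2 A weighted perimeter

For a line $L$, let $s_\Omega(L)$ be the sum of $\psi(a)^2+\psi(b)^2$ over the components $(a,b)$ of $\Omega\cap L$. We set
$$\mathcal P(\Omega)=\int s_\Omega(\mathbf R\times\{y\})\,dy+\int s_\Omega(\{x\}\times\mathbf R)\,dx .$$
The integrands are measurable, since the ends of the component through a point of $\Omega$ depend semicontinuously on that point. For Lipschitz domains, $\mathcal P(\Omega)=\int_{\partial\Omega}\psi^2(|\mathbf n_1|+|\mathbf n_2|)\,ds$. Slits are counted twice. Since $\Omega$ lies in the product of its projections on the axes,
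$$\mathcal P(\Omega)\ge4|\Omega|^{1/2}\qquad\text{if }\psi=1.\tag{3}$$

We call $D\in\mathcal O^N$ *polygonal* if $\overline{\mathcal C}\setminus D$ is a finite union of triangles, segments and points. We call it *rectilinear* if this set is a finite union of closed rectangles parallel to the axes, possibly reduced to segments or points. The next two lemmas are in the spirit of Gołąb's theorem; see [7] for related results on the Euclidean length.

**Lemma 2.** *If the $D_n\in\mathcal O^N$ are polygonal and $D_n\to\Omega$, then $\mathcal P(\Omega)\le\liminf\mathcal P(D_n)$.*

*Proof (of Lemma 2).* We may assume that $\mathcal P(D_n)$ has a finite limit and that $d_{H^c}(D_n,\Omega)<\varepsilon_n$ with $\sum\varepsilon_n<\infty$. Put $K_n=\mathbf R^2\setminus D_n$ and $K=\mathbf R^2\setminus\Omega$.

Fix a rectangle $Q=[x_0-3\rho,x_0+3\rho]\times[y_0-\rho,y_0+\rho]$, with rational parameters, on which $\psi$ does not vanish. Let $Z_n$ be the set of heights at which the horizontal section of $Q$ lies in $D_n$ while its middle third meets $K$. Suppose that $\varepsilon_n<\rho$. Take a maximal family $y_1<\dots<y_k$ in $Z_n$ with gaps greater than $2\varepsilon_n$. The outer measure of $Z_n$ is at most $4k\varepsilon_n$.

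For even $j<k$, consider the disjoint boxes $(x_0-3\rho,x_0+3\rho)\times(y_{j-1},y_{j+1})$. Each contains a point of $K_n$ with $|x-x_0|<2\rho$, and has its horizontal sides in $D_n$. With at most $N$ exceptions, the component of $K_n$ through that point leaves the box. It then contains a path that crosses, inside the box, one of the two columns $2\rho<|x-x_0|<3\rho$. Every vertical line $L$ in that column has an end of a component of $D_n\cap L$ in the box. Hence
$$\mathcal P(D_n)\ge(k/2-1-N)\,\rho\,\min_Q\psi^2 .$$
Thus $k$ is bounded independently of $n$. By the Borel–Cantelli lemma, almost every height belongs, for each $Q$, to only finitely many $Z_n$.

On a horizontal line $L$ at such a height, each point of $K\cap L$ where $\psi\ne0$ is a limit of points of $K_n\cap L$. Also, compact subintervals of $\Omega\cap L$ eventually lie in $D_n$. Therefore each left end of a component of $\Omega\cap L$ at which $\psi\ne0$ is a limit of left ends of components of $D_n\cap L$, and likewise for right ends. This gives $s_\Omega(L)\le\liminf s_{D_n}(L)$. Vertical lines are treated in the same way, and Fatou's lemma concludes the proof. $\square$

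**Lemma 3.** *For every $\Omega\in\mathcal O^N$ there are rectilinear $D_j\in\mathcal O^N$ such that $D_j\to\Omega$, $|D_j\setminus\Omega|\to0$ and $\limsup\mathcal P(D_j)\le\mathcal P(\Omega)$.*

*Proof (of Lemma 3).* Let $\delta$ be so small that each component $F$ of $K=\mathbf R^2\setminus\Omega$ is a point or has diameter greater than $2\delta$. Consider the grid $\zeta+\delta\mathbf Z^2$, with $\zeta\in[0,\delta)^2$. We discard the null set of $\zeta$ for which a grid line contains a point component.

If $F$ is a point, put $F'=F$. Otherwise let $F'$ be the union of

- the closed squares of side $\delta$ centred at the grid points in $F$, and
- the segments joining the centres of two cells whose common closed edge meets $F$.

In the second case, any closed cell that meets $F$ has an edge that meets $F$, so its centre is in $F'$. If two cells share a point of $F$, their centres are joined in $F'$. Since $F$ is connected, so is $F'$. The Hausdorff distance between them is at most $2\delta$. Consequently $D=\mathcal C\setminus\bigcup F'$ is rectilinear, belongs to $\mathcal O^N$, and satisfies $d_{H^c}(D,\Omega)\le2\delta$.

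Let $L$ be a horizontal grid line, and let $L'$ be a parallel line at distance less than $\delta/2$ that avoids the point components. A right end of a component of $L'\setminus\bigcup F'$ projects onto the midpoint of an edge $[p,p+\delta e_1]\subset L$ that meets $K$, with $p\in\Omega$. The component of $\Omega\cap L$ through $p$ then has its right end in $(p,p+\delta e_1]$. This correspondence between right ends is injective and moves them by at most $\delta$. Intersection with $\mathcal C$ deletes intervals or moves their ends by at most a further $\delta$.

The same holds for left ends and for vertical lines. Each line carries at most $C_*/\delta$ ends, so Minkowski's inequality gives
$$\mathcal P(D)^{1/2}\le X(\zeta)^{1/2}+C_*\delta^{1/2},\qquad X(\zeta)=\delta\sum_{\text{grid lines }L}s_\Omega(L).$$
The mean of $X$ over $\zeta$ is $\mathcal P(\Omega)$. The mean of $Y(\zeta)=|D\setminus\Omega|$ is at most
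$$\int_{\mathcal C\setminus\Omega}\delta^{-2}\,\big|\Omega\cap(x+[-\delta/2,\delta/2]^2)\big|\,dx .$$
By the Lebesgue density theorem, this is at most $\omega^2$ for some positive $\omega=\omega(\delta)\to0$. If $\mathcal P(\Omega)<\infty$, choose $\zeta$ with $X+Y/\omega\le\mathcal P(\Omega)+\omega$. Otherwise choose it with $Y\le\omega^2$. Then let $\delta\to0$. $\square$

## 3 Preliminaries on the numerical schemes

### 3.1 The symbol of the time scheme

We always write $z=\lambda\Delta t$. Let $R(t,\lambda)=r_i(z)r(z)^{k-1}$ on the time interval where $U=u^{k,i}$. This function is uniformly bounded, and it tends to $e^{-\lambda t}$ uniformly on $[0,T]\times[0,\Lambda]$ for each $\Lambda$. Hence
$$G_{\Delta t}(\lambda):=\lambda\int_0^TR(t,\lambda)^2dt=z\,q(z)\sum_{k=0}^{M-1}r(z)^{2k}=\frac{z\,q(z)}{1-r(z)^2}\big(1-r(z)^{2M}\big)\tag{4}$$
converges locally uniformly to $G(\lambda)=\frac12(1-e^{-2\lambda T})$.

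**Lemma 4.** *For $z>0$ we have*
$$r(z)^{2M}\le\exp\big(-c_rMz/(1+z)^d\big).\tag{5}$$
*A filtering scheme satisfies $G_{\Delta t}\le C_r\min(1,M/z)$. A non-filtering scheme satisfies (2).*

*Proof (of Lemma 4).* By the maximum principle, $|r|<1$ on $(0,\infty)$. Near $0$, $1-r^2\sim2z$. If $|r(\infty)|=1$, write $r^2=1-az^{-k}+O(z^{-k-1})$ at infinity, with $a\ne0$. A-stability forces $\operatorname{Re}(az^{-k})\ge0$ throughout the right half-plane, so $k=1$ and $a>0$.

In all cases, therefore, $z^{d-1}(1-r^2)$ has a positive limit at infinity, and $1-r^2\ge c_rz/(1+z)^d$. This gives (5) and (2). For a filtering scheme, $q\le C_r(1+z)^{-2}$, and the two bounds follow from the last two expressions in (4). $\square$

### 3.2 Low frequencies

To treat both mass matrices together, let $\iota:X_h\to L^2(\mathcal C)$ be the inclusion in the standard case. For the five-point scheme, let $\iota\varphi_p$ be the indicator of the square $Q_p$ of side $h$ centred at $p$. Set $(v,\varphi)_h=(\iota v,\iota\varphi)$, and define $P_h$ and $A_h$ by
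$$(P_hg,\varphi)_h=(g,\iota\varphi),\qquad(A_hv,\varphi)_h=(\nabla v,\nabla\varphi)\qquad(\varphi\in X_h).$$
The norms $\|v\|_h$ and $\|v\|$ are uniformly equivalent, and $\|\iota v-v\|\le Ch\|\nabla v\|$.

The spectral measure $\nu_h$ of the initial datum is defined by $\int\chi\,d\nu_h=(\chi(A_h)P_h\psi,P_h\psi)_h$. Its mass is at most $\int_{\Omega_h}\psi^2$. By the inverse inequality, it is supported in $(0,C_0h^{-2}]$. Similarly, $\nu_\Omega$ denotes the spectral measure of $\psi|_\Omega$ for the Dirichlet operator $A=-\Delta$ in $\Omega$.

**Proposition 1.** *Let $\Omega_h\in\mathcal O_h^N$ and $\Omega_h\to\Omega$.*

*(a) $\int\chi\,d\nu_h\to\int\chi\,d\nu_\Omega$ for every continuous $\chi$ on $[0,\infty)$ that vanishes at infinity. If $|\Omega_h\setminus\Omega|\to0$, then the masses converge, and $\lim_{\Lambda\to\infty}\limsup_h\nu_h([\Lambda,\infty))=0$.*

*(b) We have*
$$\liminf_hJ_h^{\Delta t}(\Omega_h)=J(\Omega)+\lim_{\Lambda\to\infty}\liminf_h\int_{[\Lambda,\infty)}G_{\Delta t}\,d\nu_h,\tag{6}$$
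*and the same identity holds with $\limsup$ on both sides.*

*Proof (of Proposition 1).* Put $S_hg=A_h^{-1}P_hg$ and $Sg=A^{-1}(g|_\Omega)$. Let $g_h\rightharpoonup g$ in $L^2(\mathcal C)$. The functions $S_hg_h$ are bounded in $H^1_0(\mathcal C)$, and their weak accumulation points lie in $H_0^1(\Omega)$ by Lemma 1. The interpolant of a function in $C_c^\infty(\Omega)$ eventually belongs to $X_h$. Testing with it identifies the limit as $Sg$. The convergence is strong, since
$$\|\nabla S_hg_h\|^2=(g_h,\iota S_hg_h)\to(g,Sg)=\|\nabla Sg\|^2 .$$
This is the argument of [8]. As $S$ is compact, it follows that $S_h\to S$ in the norm of operators from $L^2(\mathcal C)$ to $H_0^1(\mathcal C)$. The self-adjoint operators $\iota S_h$ then converge to $S$ in norm on $L^2(\mathcal C)$.

For continuous $\chi$ with compact support, put $\tilde\chi(s)=\chi(1/s)/s$ and $\tilde\chi(0)=0$. Then
$$\chi(A_h)P_hg=S_h\,\tilde\chi(\iota S_h)g\longrightarrow\chi(A)(g|_\Omega)\quad\text{in }H_0^1(\mathcal C).\tag{7}$$
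Together with the bound on the mass of $\nu_h$, this proves (a).

Write $U=V+W$, where $V=R(t,A_h)P_h\psi$ and $W=(1-R(t,A_h))S_hf$. Let $u_\Omega=V_\Omega+W_\Omega$ be the analogous decomposition. Take a continuous cutoff $0\le\chi_\Lambda\le1$, equal to $1$ on $[0,\Lambda]$ and to $0$ beyond $2\Lambda$. By (7) and dominated convergence, $\chi_\Lambda(A_h)V$ and $\chi_\Lambda(A_h)W$ converge to their continuous counterparts in $L^2(0,T;H_0^1)$.

The remainder of $W$ is $O(\Lambda^{-1/2})$ in this space, so $W\to W_\Omega$ strongly. The remainder of $V$ is at most $C\Lambda^{-1/2}\|\nabla V\|$ in $L^2((0,T)\times\mathcal C)$. Hence $V\rightharpoonup V_\Omega$ in $L^2(0,T;H_0^1)$ along any subsequence on which $\|\nabla V\|^2=\int G_{\Delta t}\,d\nu_h$ is bounded. Expanding the square in the cost, we obtain along such a subsequence
$$J_h^{\Delta t}(\Omega_h)-J(\Omega)=\int G_{\Delta t}\,d\nu_h-\int G\,d\nu_\Omega+o(1).$$
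Along a subsequence on which $\|\nabla V\|\to\infty$, both sides tend to infinity. Finally, $\int\chi_\Lambda G_{\Delta t}\,d\nu_h\to\int\chi_\Lambda G\,d\nu_\Omega$. Letting $\Lambda\to\infty$ gives (b). $\square$

### 3.3 High frequencies

We now show that the boundary of every discrete domain puts spectral mass at the top of the spectrum. For a free node $p$, let $n(p)$ be the number of its neighbours that are not free. In the five-point scheme only the four neighbours along the axes are counted. Put
$$\mathcal P_h(\Omega_h)=h\sum_{p\text{ free}}n(p)\psi(p)^2 .$$
Let $\widehat\Omega_h\subset\Omega_h$ be the interior of the union of the supports of the functions $\iota\varphi_p$, for $p$ free.

**Lemma 5.** *(a) $\mathcal P(\widehat\Omega_h)\le C\mathcal P_h(\Omega_h)+C_*h$. If $\Omega_h\in\mathcal O_h^N$ and $\Omega_h\to\Omega$, then $\liminf\mathcal P_h(\Omega_h)\ge c\,\mathcal P(\Omega)$, with $c=1$ for the five-point scheme.*

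*(b) If $D$ is rectilinear and $\Omega_h=[D]_h$, then $\limsup\mathcal P_h(\Omega_h)\le C\mathcal P(D)$. For the five-point scheme, $h\sum n(p)^2\psi(p)^2\to\mathcal P(D)$.*

*Proof (of Lemma 5).* In the standard case, $\widehat\Omega_h$ is obtained from $\Omega_h$ by removing the triangles with no free vertex. These touch the complement of $\Omega_h$, so $\widehat\Omega_h\in\mathcal O^N$. Each edge of $\partial\widehat\Omega_h$ is opposite to a free node with $n(p)\ge1$. This gives the first inequality, since $\psi$ is Lipschitz and there are $O(h^{-2})$ nodes.

In the five-point case, the complement of $\widehat\Omega_h$ is formed by the closed squares around the non-free nodes. The squares at the ends of a mesh edge touch, so again $\widehat\Omega_h\in\mathcal O^N$. Exactly $n(p)$ sides of $Q_p$ lie on $\partial\widehat\Omega_h$, whence $\mathcal P(\widehat\Omega_h)^{1/2}\le\mathcal P_h(\Omega_h)^{1/2}+C_*h^{1/2}$.

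In both cases $d_{H^c}(\widehat\Omega_h,\Omega_h)\le2h$, and Lemma 2 completes the proof of (a).

In (b), the nodes with $n(p)\ge1$ lie within $4h$ of $\partial D$, which is a finite union of segments and points. This gives the bound. In the five-point case, apart from a bounded number of nodes, they form a single row with $n(p)=1$ along each side of a segment that faces $D$. This gives the limit. $\square$

**Proposition 2.** *Let $\mu_1=h\int\lambda\,d\nu_h$ and $\mu_2=h^3\int\lambda^2d\nu_h$. For every $\Omega_h\in\mathcal O_h^N$,*
$$\mu_1\le C\mathcal P_h(\Omega_h)+C_*h,\qquad\mu_2\ge c\,\mathcal P_h(\Omega_h)-C_*h,\tag{8}$$
$$\nu_h\big([c_0h^{-2},C_0h^{-2}]\big)\ge c\,h\,\mathcal P_h(\Omega_h)-C_*h^2.\tag{9}$$
*For the five-point scheme, moreover,*
$$\Big|\mu_2^{1/2}-\Big(h\sum n(p)^2\psi(p)^2\Big)^{1/2}\Big|\le C_*h^{1/2}.\tag{10}$$

*Proof (of Proposition 2).* Since $\mu_2\le c_0\mu_1+C_0^2h^{-1}\nu_h([c_0h^{-2},C_0h^{-2}])$, estimate (9) follows from (8) for small $c_0$. Put $v=P_h\psi$, so that $\mu_1=h\|\nabla v\|^2$ and $\mu_2=h^3\|A_hv\|_h^2$.

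For the five-point scheme, at every free node,
$$v(p)=\psi(p)+O(h),\qquad h^2A_hv(p)=n(p)\psi(p)+O(h).$$
Also, $\|\nabla v\|^2$ is the sum of the squared increments of $v$ along horizontal and vertical edges. This proves (8) and (10). We turn to the standard case.

*Step 1: the upper bound.* Let $\psi_I\in X_h$ agree with $\psi$ at the free nodes. On a triangle with three free vertices, $|\psi_I-\psi|+h|\nabla\psi_I|\le C_*h$. On a triangle with a free vertex $p$ and a non-free one, the same quantity is at most $C|\psi(p)|+C_*h$. Since $\|v-\psi_I\|\le\|\psi-\psi_I\|_{L^2(\widehat\Omega_h)}$, the inverse inequality gives the first part of (8).

*Step 2: a pointwise bound.* We use the exponential decay of the inverse of the mass matrix $\mathcal M$ (cf. [9]). The spectrum of $h^{-2}\mathcal M$ lies in an interval $[c,C]$. The $(p,p')$ entry of $(\mathrm{Id}-C^{-1}h^{-2}\mathcal M)^j$ vanishes if $2hj<|p-p'|$. The Neumann series therefore gives $|(\mathcal M^{-1})_{pp'}|\le Ch^{-2}e^{-c|p-p'|/h}$, with new constants. As $\psi$ is Lipschitz,
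$$|v(p)|\le C|\psi(p)|+C_*h\qquad\text{at every node }p.\tag{11}$$

*Step 3: the lower bound.* Let $\beta\ge4$, to be fixed in terms of $\sigma$. Consider a free node $p$ with $n(p)\ge1$ and $|\psi(p)|\ge C_*\beta h$, where $C_*$ is large. By (11), $|v|\le C|\psi(p)|$ in the disc $B$ of centre $p$ and radius $(\beta+2)h$, with $C$ independent of $\beta$.

Since $(v,\varphi_p)=(\psi,\varphi_p)$, we have $|v|\ge|\psi(p)|/2$ somewhere in the support of $\varphi_p$. On the other hand, $v$ vanishes at a neighbour of $p$. Thus
$$\int_{\operatorname{supp}\varphi_p}|\nabla v|^2\ge c\,\psi(p)^2.\tag{12}$$

Let $\eta$ equal $1$ for $|x-p|\le2h$, vanish for $|x-p|\ge\beta h$, and be affine in $\log|x-p|$ in between. Denote by $\eta_\tau$ its maximum and by $o_\tau$ its oscillation on a triangle $\tau$. Then $\sum_\tau o_\tau^2\le C/\log\beta$.

The interpolant $\varphi$ of $\eta^2v$ belongs to $X_h$. At the vertices of $\tau$, the affine function $\varphi-\eta_\tau^2v$ is bounded by $C\eta_\tau o_\tau|\psi(p)|$. The same bound therefore holds for the $L^2(\tau)$ norm of its gradient. By Young's inequality,
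$$(A_hv,\varphi)=(\nabla v,\nabla\varphi)\ge\frac12\sum_\tau\eta_\tau^2\|\nabla v\|_{L^2(\tau)}^2-\frac{C\psi(p)^2}{\log\beta}.$$
In view of (12), we can fix $\beta$ so that the right-hand side is at least $c\,\psi(p)^2$. Since $\varphi$ is supported in $B$ and $\|\varphi\|\le Ch|\psi(p)|$, we obtain
$$\|A_hv\|^2_{L^2(B)}\ge c\,h^{-2}\psi(p)^2 .$$
The discs $B$ have bounded overlap, and the nodes with $|\psi(p)|<C_*\beta h$ contribute $O(h)$ to $\mathcal P_h$. Summation gives the second part of (8). $\square$

## 4 Limits of discrete optimal shapes

For a non-filtering scheme we set
$$\ell_h=\gamma\,\frac{\Delta t^{\,d}}{h^{2d-1}},\qquad\text{so that}\qquad\int\gamma z^d\,d\nu_h=\ell_h\,\mu_d .$$
For a filtering scheme we set $\ell_h=0$. We use the convention $0\cdot\infty=0$.

**Theorem 1.** *In the setting of Section 1, suppose that $\ell_h\to\ell\in[0,\infty]$. There are constants $c,C>0$, depending only on $\sigma$, with the following properties.*

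*(a) If $\Omega_h\in\mathcal O_h^N$ and $\Omega_h\to\Omega$, then*
$$\liminf J_h^{\Delta t}(\Omega_h)\ge J(\Omega)+c\,\ell\,\mathcal P(\Omega).$$

*(b) If $\ell<\infty$, every $\Omega\in\mathcal O^N$ is the limit of domains $\Omega_h\in\mathcal O_h^N$ with*
$$\limsup J_h^{\Delta t}(\Omega_h)\le J(\Omega)+C\,\ell\,\mathcal P(\Omega).$$

*(c) For the five-point scheme, if $d=2$ and $\ell<\infty$, one can take $c=C=1$. That is, $J_h^{\Delta t}$ $\Gamma$-converges to $J+\ell\,\mathcal P$ on $\mathcal O^N$.*

*Proof (of Theorem 1).* (a) If $\ell=0$, this follows from (6). Let $\ell>0$. Then $\Delta t/h^2\to\infty$, so $z\to\infty$ uniformly on the band $c_0h^{-2}\le\lambda\le C_0h^{-2}$. There, by (2) and (4),
$$h\,G_{\Delta t}\ge(1-o(1))\,c_0^d\,\ell_h\,(1-r^{2M}).$$
For $1\le z\le C_0\Delta t/h^2$, estimate (5) gives
$$r^{2M}\le e^{-c'M}\quad(d=1),\qquad r^{2M}\le e^{-c'/(h\ell_h)}\quad(d=2),\tag{13}$$
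where $c'>0$ is independent of $h$ and $\Delta t$. Hence $\ell_h(1-r^{2M})\to\ell$ uniformly on the band. When $d=2$ and $\ell=\infty$, we use here that $\ell_h(1-e^{-c'/(h\ell_h)})\ge\frac12\min(\ell_h,c'/h)$.

Thus, for each $0<\ell'<\ell$, we eventually have $hG_{\Delta t}\ge c_0^d\ell'$ on the band. The claim follows from (6), (9) and Lemma 5(a).

(b) Take $D_j$ from Lemma 3. By (8), the inequality $\mu_2\le C_0\mu_1$ and Lemma 5(b), the domains $[D_j]_h$ satisfy $\limsup_h\mu_d\le C\mathcal P(D_j)<\infty$. Put $\Omega_h=[D_{j(h)}]_h$, where $j(h)\to\infty$ slowly enough. Then
$$\Omega_h\to\Omega,\qquad|\Omega_h\setminus\Omega|\to0,\qquad\limsup\ell_h\mu_d\le C\ell\,\mathcal P(\Omega).$$
For a filtering scheme, $G_{\Delta t}$ is uniformly bounded. Otherwise $G_{\Delta t}\le C_\varepsilon+(1+\varepsilon)\gamma z^d$ for every $\varepsilon>0$. By Proposition 1(a), bounded terms do not contribute to the last term in the $\limsup$ version of (6). This proves (b).

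(c) We may assume that $\ell>0$. By (10) and Lemma 5(b), the preceding construction gives $C=1$. For the lower bound, (2) and (13) provide $z_\varepsilon$ such that, eventually, $G_{\Delta t}\ge(1-\varepsilon)\gamma z^2$ on the part of the spectrum where $z\ge z_\varepsilon$. Furthermore,
$$\int_{z\ge z_\varepsilon}\gamma z^2d\nu_h\ge\int\gamma(z^2-z_\varepsilon z)\,d\nu_h=\ell_h\Big(\mu_2-z_\varepsilon\frac{h^2}{\Delta t}\mu_1\Big).$$
Here $h^2/\Delta t\to0$, and $\mu_1\le C\mu_2+C_*h$ by (8). By (10), the inequality $n(p)^2\ge n(p)$ and Lemma 5(a), we have $\liminf\mu_2\ge\mathcal P(\Omega)$. Now apply (6) and let $\varepsilon\to0$. $\square$

**Corollary 1.** *The discrete problems converge for all data $f,\psi,\xi$ as in Section 1 if and only if $\ell_h\to0$.*

*More precisely, suppose that $\ell_h\to\ell>0$. Take $f=1$ and $\psi=\sin(2\pi x_1)$, as in [6], and $\xi=\nabla u_E$ with $\emptyset\ne E\in\mathcal O^N$. Then:*

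*(a) The continuous minimum is $0$, but the discrete minima have a positive lower limit.*

*(b) If $\ell=\infty$, the discrete minimizers converge to $\emptyset$.*

*(c) If $E$ is a sufficiently small disc centred at a given point where $\psi\ne0$, no accumulation point of discrete minimizers is optimal.*

*Proof (of Corollary 1).* Let discrete minimizers converge to $\Omega^*$ along a subsequence. If $\ell=0$, Theorem 1 gives, along this subsequence and for every $\Omega\in\mathcal O^N$,
$$J(\Omega^*)\le\liminf\,\min J_h^{\Delta t}\le\limsup\,\min J_h^{\Delta t}\le J(\Omega).$$
By compactness, the discrete problems converge.

If $\ell_h\not\to0$, we pass to a subsequence with $\ell>0$ and use the stated data. Since $J_h^{\Delta t}(\emptyset)=J(\emptyset)$,
$$J(\Omega^*)+c\,\ell\,\mathcal P(\Omega^*)\le\liminf\,\min J_h^{\Delta t}\le J(\emptyset).\tag{14}$$
We have $J(\emptyset)>0=J(E)$. Each vertical line that meets an open set $\Omega$ contributes at least $2\sin^2(2\pi x_1)$ to the integrand of $\mathcal P(\Omega)$. So $\mathcal P(\Omega)>0$ unless $\Omega=\emptyset$. This proves (a) and (b).

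In (c), let $\rho$ be the radius of $E$. The energy estimate gives $J(\emptyset)=O(\rho^2)$. If $\Omega^*$ were optimal, then $u_{\Omega^*}=u_E$. Comparing initial values, $\Omega^*$ and $E$ would differ by a null set. Hence $\mathcal P(\Omega^*)\ge c'\rho$, with $c'>0$ independent of small $\rho$. This contradicts (14). $\square$

*Remark 1.* Suppose that the cost is evaluated at the time levels $u^1,\dots,u^M$, as in [6]. Then $q=r^2$, so convergence is unconditional exactly when the method is L-stable.

*Remark 2.* Theorem 2 of [6] assumes that $J_h^{\Delta t}(\Omega_h)\to J(\Omega)$ whenever $\Omega_h\to\Omega$. By a diagonal argument, this forces $J$ to be continuous, which (1) need not be. Take $\psi=1$, $f=0$, $\xi=0$ and
$$D_\varepsilon=\mathcal C\setminus(\varepsilon\mathbf Z\times\mathbf R)\in\mathcal O^1 .\tag{15}$$
Then $D_\varepsilon\to\emptyset$, while the energy identity gives $J(D_\varepsilon)\to|\mathcal C|/2\ne J(\emptyset)$. This is why we have used separate lower and upper bounds, even for implicit Euler.

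## 5 An area constraint: a barrier for all schemes

### 5.1 The model problem

In this section $\psi=1$, $f=0$ and $\xi=0$. The cost is the dissipated energy
$$J(\Omega)=\int_0^T\!\!\int_\Omega|\nabla u_\Omega|^2=\tfrac12|\Omega|-\tfrac12\|u_\Omega(T)\|^2,\tag{16}$$
and $J_h^{\Delta t}(\Omega_h)=\int G_{\Delta t}\,d\nu_h$. Let $m>0$ be such that $\mathcal C$ contains a closed disc of area $m$. We consider
$$\mathcal I=\min\{J(\Omega):\Omega\in\mathcal O^N,\ |\Omega|\ge m\}.$$

Among bounded open sets of a given area, the disc maximizes the heat content $\int u_\Omega(t)\,dx$ at every time ([3], see also [4]). Since $\|u_\Omega(T)\|^2=\int u_\Omega(2T)\,dx$, scaling gives
$$J(\Omega)\ge\Phi(|\Omega|),\qquad\Phi(\alpha)=\frac\alpha2\int\big(1-e^{-2\lambda T/\alpha}\big)\,d\nu_{B_1}(\lambda),\qquad\Phi(0)=0,$$
with equality for discs. Here $B_1$ is the disc of unit area, and $\nu_{B_1}$ is a probability measure supported in $[18,\infty)$. Both $\Phi(\alpha)$ and $\alpha/2-\Phi(\alpha)$ are continuous and strictly increasing. Hence the discs of area $m$ are optimal, and
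$$\tfrac m2\big(1-e^{-36T/m}\big)\le\mathcal I=\Phi(m)\le\tfrac m2.\tag{17}$$

As discrete area we use the mass of $\nu_h$, namely $a_h(\Omega_h)=\|P_h1\|_h^2\le|\widehat\Omega_h|$. For the five-point scheme this is $h^2$ times the number of free nodes. The discrete problem is
$$\mathcal I_h^{\Delta t}=\min\{J_h^{\Delta t}(\Omega_h):\Omega_h\in\mathcal O_h^N,\ a_h(\Omega_h)\ge m\}.\tag{18}$$

*Remark 3.* With $|\Omega_h|$ in place of $a_h$, convergence would fail for small $m$ regardless of the time step. The interiors of a maximal family of disjoint closed triangles form a domain in $\mathcal O_h^1$ of area at least $c|\mathcal C|$. It has no free node, so its discrete cost is zero.

**Lemma 6.** *Let $D_\varepsilon$ be as in (15), with $\varepsilon\ge48h$. On $[D_\varepsilon]_h$ the spectrum of $A_h$ lies above $c\,\varepsilon^{-2}$, and*
$$a_h([D_\varepsilon]_h)\ge(1-8h/\varepsilon)|\mathcal C|-C_*h .$$
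*For small $h$ there is a domain $\Omega_h^\flat\in\mathcal O_h^1$ with $m\le a_h(\Omega_h^\flat)\le m+C_*h$, on which the spectrum lies above $c_1h^{-2}$.*

*Proof (of Lemma 6).* The spectral bound is the Poincaré inequality in strips. The function $e=\iota\sum_{p\text{ free}}\varphi_p$ takes values in $[0,1]$. It equals $1$ at distance greater than $4h$ from $\mathbf R^2\setminus D_\varepsilon$. Since $\iota P_h$ is an orthogonal projection, $a_h\ge|\mathcal C|-\|1-e\|^2$, which gives the bound on the area.

Now take $\varepsilon=48h$. As $m<\frac\pi4|\mathcal C|<\frac56|\mathcal C|$, we have $a_h([D_\varepsilon]_h)>m$ for small $h$. The space $X_h$ is an orthogonal sum over the strips. So $a_h$ is additive over them, and each contributes at most $C_*h$. We keep strips one at a time until $a_h$ reaches $m$. $\square$

### 5.2 The barrier

**Theorem 2.** *Consider problem (18) for any time scheme as in Section 1, with $h$ small enough.*

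*(a) If the scheme is filtering, then $\ \mathcal I_h^{\Delta t}\le C_r\,m\,T\,(h/\Delta t)^2$.*

*(b) If it is not filtering and $\Delta t\ge C_rh^2$, then $\ \mathcal I_h^{\Delta t}\ge c_r\sqrt m\;\Delta t/h$.*

*In particular, if $\Delta t/h\to\infty$, the discrete minima tend to $0$ or to $\infty$, and in the first case the discrete minimizers converge to $\emptyset$. Moreover, for every $\kappa>0$ there are $T$ and $m$ such that $\mathcal I_h^{\Delta t}\to\mathcal I$ fails along every sequence with $\Delta t\ge\kappa h$.*

*Proof (of Theorem 2).* (a) On the spectrum associated with $\Omega_h^\flat$, Lemma 4 gives
$$G_{\Delta t}\le C_r\frac Mz=\frac{C_rT}{\lambda\Delta t^2}\le\frac{C_rTh^2}{c_1\Delta t^2}.$$
The mass of $\nu_h$ is at most $2m$ for small $h$.

(b) Let $\Omega_h$ be any competitor. Since $|\widehat\Omega_h|\ge m$, inequality (3) and Lemma 5(a) give $\mathcal P_h(\Omega_h)\ge c\sqrt m$ for small $h$. By (9), the band $[c_0h^{-2},C_0h^{-2}]$ then has mass at least $ch\sqrt m$. If $\Delta t/h^2$ is large enough, on this band
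$$G_{\Delta t}\ge z\,q(z)\ge\tfrac12q(\infty)\,c_0\,\Delta t/h^2 .$$
This proves (b).

If the minima tend to $0$, any accumulation point $\Omega^*$ of minimizers has $J(\Omega^*)=0$ by (6), and so is empty. Finally, take $T=m$. By (17), $m/4\le\mathcal I\le m/2$. If $m$ is small in terms of $\kappa$ and $\Delta t\ge\kappa h$, then for small $h$ either (a) gives $\mathcal I_h^{\Delta t}\le m/8$ or (b) gives $\mathcal I_h^{\Delta t}\ge m$. $\square$

*Remark 4.* The obstruction is one of parity, and its qualitative form also covers multistep methods and variable steps. Fix any time discretization whose cost is a finite sum $\sum_j\omega_j\|\nabla R_j(A_h)P_h1\|^2$, where $\omega_j>0$ and the $R_j$ are real rational functions without poles in $[0,\infty)$. At infinity, the symbol $\lambda\sum_j\omega_jR_j(\lambda)^2$ is either $O(1/\lambda)$ or bounded below by a positive multiple of $\lambda$. It cannot tend to $\frac12$, as $G$ does. By the proof above, the discrete minimum tends to $0$ or to $\infty$ as $h\to0$.

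The constraint $|\Omega|\ge m$ is not closed under convergence of domains. The failure nevertheless persists for a continuous cost on the compact class $\mathcal O^N$. Consider
$$J_*(\Omega)=\int_0^T\!\!\int_\Omega\Big(|\nabla u_\Omega|^2-\frac1{2T}\Big)dx\,dt=-\tfrac12\|u_\Omega(T)\|^2 .$$
The integrand differs only by a constant from one allowed in [6]. The functional is continuous, by the proof of Proposition 1(a) with $H_0^1(\Omega_n)$ in place of $X_h$. It is minimized by $\mathcal C$, by the comparison principle. Its only maximizer is $\emptyset$.

**Corollary 2.** *For every time scheme, if $\Delta t/h\to\infty$, the minimizers of $J_h^{\Delta t}(\Omega_h)-\frac12|\Omega_h|$ over $\mathcal O_h^N$ converge to $\emptyset$, the worst domain for $J_*$. For implicit Euler it suffices that $\Delta t/h^2\to\infty$. The same holds with $a_h(\Omega_h)$ in place of $|\Omega_h|$.*

*Proof (of Corollary 2).* Let $\Omega_h^*$ be minimizers. For a filtering scheme take $\varepsilon=(h\Delta t)^{1/2}$. For implicit Euler, where $G_{\Delta t}\le1/(2+z)$, take $\varepsilon=(h^2\Delta t)^{1/4}$ instead. By Lemmas 4 and 6,
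$$J_h^{\Delta t}(\Omega_h^*)\le J_h^{\Delta t}([D_\varepsilon]_h)+\tfrac12\big(|\mathcal C|-a_h([D_\varepsilon]_h)\big)\to0,$$
and (6) shows that every accumulation point is empty.

For a non-filtering scheme, $\ell=\infty$. Comparison with $\emptyset$ gives $J_h^{\Delta t}(\Omega_h^*)\le|\mathcal C|/2$. By Theorem 1(a), every accumulation point has $\mathcal P=0$, and it is empty by (3). $\square$

### 5.3 Sharpness of the barrier

**Theorem 3.** *Consider problem (18).*

*(a) For the midpoint rule, the discrete problems converge for all $T$ and $m$ if $\Delta t/h\to0$.*

*(b) For implicit Euler, they converge for all $T$ and $m$ if $\Delta t/h^2\to0$. Conversely, given $T,\kappa>0$, for all small $m$ and every sequence with $\Delta t\ge\kappa h^2$ we have $\limsup\mathcal I_h^{\Delta t}<\mathcal I$, and no accumulation point of minimizers is optimal. If $\Delta t/h^2\to\infty$, the minimizers converge to $\emptyset$ for all $T$ and $m$.*

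*(c) For Crank–Nicolson and the five-point scheme, let $\Delta t/h\to0$ and $\Delta t/h^{3/2}\to\infty$. Then every sequence of minimizers has a subsequence along which $\widehat\Omega_h$ converges in measure to a square of area $m$.*

*Proof (of Theorem 3).* By (4), $G_{\Delta t}=\frac12(1-r^{2M})$ for the midpoint rule, and $G_{\Delta t}=(1-r^{2M})/(2+z)$ for implicit Euler. For $\Lambda\le\lambda\le C_0h^{-2}$, estimate (5) gives
$$r^{2M}\le\exp\big(-c_rT\min(\Lambda,h^2/\Delta t^2)\big).$$
Under the first hypothesis of (a) or (b), it follows that $G_{\Delta t}-G\to0$ uniformly on $[0,C_0h^{-2}]$.

Suppose that $\Omega_h\to\Omega$ and $a_h(\Omega_h)\to\alpha\ge m$. Proposition 1(a) gives $\alpha\ge|\Omega|$. Applied to $\chi=\frac12-G$, it also gives
$$\lim J_h^{\Delta t}(\Omega_h)=J(\Omega)+\frac{\alpha-|\Omega|}2\ \ge\ \Phi(|\Omega|)+\frac{\alpha-|\Omega|}2\ \ge\ \Phi(\alpha)\ \ge\ \Phi(m).\tag{19}$$

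Let $B\subset\mathcal C$ be a disc of area $m'$ slightly larger than $m$. Then $a_h([B]_h)\to m'$ and $J_h^{\Delta t}([B]_h)\to\Phi(m')$. Hence $\limsup\mathcal I_h^{\Delta t}\le\Phi(m)$. For a convergent subsequence of minimizers, all the inequalities in (19) are therefore equalities. Strict monotonicity yields $|\Omega|=\alpha=m$ and $J(\Omega)=\mathcal I$. This proves both convergence statements.

For the converse in (b), the competitor $\Omega_h^\flat$ gives
$$\mathcal I_h^{\Delta t}\le\frac{m+C_*h}{2+c_1\Delta t/h^2}.$$
By (17), $m/(2+c_1\kappa)<\mathcal I$ when $m/T$ is small. By (6), an accumulation point $\Omega^*$ of minimizers then has $J(\Omega^*)<\mathcal I$, so it violates the constraint. If $\Delta t/h^2\to\infty$, then $J(\Omega^*)=0$ and $\Omega^*=\emptyset$.

In (c), $\ell_h\to\infty$ and $h\ell_h\to0$. By (2) and (13), for each $\varepsilon>0$ we eventually have $|G_{\Delta t}-\gamma z^2|\le\varepsilon\gamma z^2+C_\varepsilon$ on the spectrum. Thus, uniformly in $\Omega_h$,
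$$\ell_h^{-1}J_h^{\Delta t}(\Omega_h)=(1+o(1))\,\mu_2+o(1).$$
Since $\psi=1$, we have $\mu_2=h\sum n(p)^2\ge\mathcal P(\widehat\Omega_h)$ and $|\widehat\Omega_h|=a_h(\Omega_h)\ge m$.

We compare with $[Q]_h$, where $Q\subset\mathcal C$ is a square parallel to the axes, of area slightly larger than $m$. By Lemma 5(b), minimizers satisfy $\limsup\mathcal P(\widehat\Omega_h)\le4\sqrt m$. By compactness and lower semicontinuity in $BV$, a subsequence of $\widehat\Omega_h$ converges in measure to a set $S$ with
$$|S|\ge m,\qquad\int_{\partial^*S}(|\mathbf n_1|+|\mathbf n_2|)\,ds\le4\sqrt m .$$
By Wulff's theorem, this integral is at least $4|S|^{1/2}$, with equality only for squares parallel to the axes, up to null sets [10]. So $S$ is such a square, of area $m$. $\square$

## 6 Conclusions

Unconditional stability of a time scheme does not imply convergence of the discrete optimal shapes. Two effects account for the restrictions found here. First, the boundary of every discrete domain excites the highest frequencies wherever the initial datum does not vanish. A non-filtering scheme turns this into a perimeter term, which gives the exact thresholds $\Delta t=o(h)$ and $\Delta t=o(h^{3/2})$ for the costs (1). Second, thin strips move all of the initial energy to high frequencies, whose dissipation a filtering scheme misses when $\Delta t/h$ is large.

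Under an area constraint, every scheme considered is exposed to one of these effects. For the model problem (18), the best possible condition is $\Delta t=o(h)$, and the implicit Euler scheme of [6] requires $\Delta t=o(h^2)$.

The quantitative statements concern constant steps and designs drawn on the computational mesh. They do not cover time grids graded according to $h$, added perimeter penalizations, or coarser design meshes. We have identified the critical $\Gamma$-limit exactly only for the five-point scheme with $d=2$. In the other cases Theorem 1 gives two-sided bounds, and the exact limit remains to be determined.
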